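\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\la{\leftarrow}
\def\ra{\rightarrow}
\def\ex{\exists}
\def\fa{\forall}
\def\lst{\lambda{\ra}}
\def\lwo{\lambda\underline{\omega}}
\def\Prop{\mathit{Prop}}
\def\wrt{\mathit{write}}
\def\pred{\mathit{pred}}
\def\code{\mathit{code}}
\def\down{\mathit{down}}
\def\ap{\mathit{ap}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}

\begin{document}

\begin{center}
{\Large\bf The Undecidability of Pattern Matching\\[3pt] with Unknown Types}\\[20pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Summary}: Every recursively enumerable set is represented by the
instances, modulo $\beta\eta$, of a simply typed pattern with three base types
and one unknown type. Matching is therefore undecidable in all eight calculi of
the cube, including $\lwo$, for which Dowek left the question open. If type
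variables are counted as atoms, order three suffices, with seven unknown types.
At order two, with the constants declared before the unknowns, matching is
NP-complete for simple types and undecidable for dependent or polymorphic types.

\section*{Abridged Version}

In the calculi of the cube \cite{Barendregt}, as in proof assistants with type
variables, some unknowns of a pattern may be types. Such an unknown can be
replaced by a function type of any arity. This is the difficulty met when
higher order unification is extended to type variables \cite{Nipkow}. We show
that it makes matching undecidable, without dependent types, polymorphic types
or type constructors.

For simple types and no unknown type, matching modulo $\beta\eta$ is decidable
at orders two \cite{HuetLang}, three \cite{Dowek94} and four \cite{Padovani}.
Stirling \cite{Stirling} treats all orders over one base type. Matching modulo
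$\beta$ alone is undecidable \cite{Loader,Dudenhefner}, by arguments that do not
survive the $\eta$ rule. In the cube, matching is decidable at order two
\cite{Dowek91b}. It is undecidable at order three with dependent types
\cite{Dowek91a}, and at infinite order with polymorphic types \cite{Dowek93}.
The note \cite{Dowek91a} also announced undecidability with type constructors.
Its erratum, following Bezem and Springintveld, withdraws this claim for $\lwo$
and asks whether matching in $\lwo$ is decidable. Springintveld
\cite{Springintveld} proved that it is at order three.

In these works on the cube, a type headed by an unknown has infinite order. To
distinguish between problems with such types we use the {\it apparent order},
which gives order one to every type variable. Our results are the following.
\begin{itemize}
\item For every recursively enumerable set $S$, there is a simply typed pattern
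with one unknown type that matches the $n$-th term of a fixed sequence exactly
when $n\in S$. This holds in each of the eight calculi (Theorem~\ref{main}), so
the question of the erratum has a negative answer. The size of the type to be
found has no computable bound (Corollary~\ref{bound}).
\item With seven unknown types, the same holds at apparent order three
(Theorem~\ref{three}).
\item At apparent order two, matching is undecidable in the six calculi with
dependent or polymorphic types (Theorem~\ref{two}). It is NP-complete in the
simply typed calculus, when the constants are declared before the unknowns
(Theorem~\ref{np}).
\end{itemize}

The main reduction uses Trakhtenbrot's idea that the search for a finite model
is undecidable \cite{Trakhtenbrot}. The unknown type is the domain of the model,
an unknown term enumerates this domain, and the pattern evaluates a first order
sentence. The obstacle is that the elements supplied by a solution are arbitrary
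terms. They could capture the control of the loop that enumerates them and
falsify the evaluation. We prevent this by running the loops, passing the
intermediate results and testing the relations at three different base types.

\section{The Calculi of the Cube}

We keep the notations of \cite{Dowek91a}. The sorts are $\Prop$ and
$\mathit{Type}$, an abstraction is written $[x:T]t$ and a product $(x:T)T'$.
The sign $=$ between terms denotes $\beta\eta$-equivalence. We write $[x]t$ when
the type of $x$ is clear, and $[\Omega]t$ for the abstraction of $t$ over all
the variables of a context $\Omega$.

The simply typed calculus is called $\lst$. Its judgements hold in the seven
other calculi. The calculus $\lwo$ adds type constructors only. Each of the six
remaining calculi has dependent or polymorphic types. All eight have subject
reduction, uniqueness of types up to equivalence, and strong normalization and
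confluence on well-typed terms \cite{Geuvers}.

\begin{definition}
A term $(x~t_1~\dots~t_n)$, where $x$ is a variable, is {\em atomic} with
{\em head} $x$. The {\em target} of a type $T_1\ra\dots\ra T_n\ra Z$, where $Z$
is a variable, is $Z$.
\end{definition}

The following standard consequences are used without further mention.

\begin{proposition}
A normal term whose type is atomic is itself atomic. If its head has a type with
target $Z$, then the head is fully applied and the term has type $Z$. If the
normal form of a term is atomic with head $x$, this remains true after a
well-typed substitution for variables other than $x$.
\end{proposition}

\section{Problems with Unknown Types}

\begin{definition}
A {\em matching problem} is a triple $\langle\Gamma,a,b\rangle$, where
$\Gamma=\Sigma\Phi$ is a well-formed context. The variables of $\Sigma$ are
universal and those of $\Phi$ are existential. The {\em pattern} $a$ is
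well-typed in $\Gamma$, the term $b$ is well-typed in $\Sigma$, and they have
the same type.

The variables of $\Phi$ are the {\em unknowns}. A variable of type $\Prop$ is a
{\em base type} if it is in $\Sigma$, and an {\em unknown type} if it is in
$\Phi$.
\end{definition}

\begin{definition}
A {\em solution} consists of a well-formed context $\Sigma\Theta$ and a
substitution $\sigma$ for the unknowns, such that $\sigma a=b$ and
$\Sigma\Theta\vdash\sigma x:\sigma T$ for each declaration $x:T$ of $\Phi$. It
is {\em closed} if $\Theta$ is empty. The variables of $\Sigma\Theta$ are its
{\em parameters}.
\end{definition}

These are the problems of \cite{Dowek91a} in which the universal variables come
first, with the same notion of solution. The context $\Theta$ collects the
existential variables that remain after substitution. Our undecidability results
thus hold a fortiori for the problems of \cite{Dowek91a}.

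\begin{definition}
The {\em apparent order} of a normal type or kind is given by $o(T)=1$ if $T$ is
atomic, $o(\Prop)=2$, and $o((x:T)T')=\max\{1+o(T),o(T')\}$. The apparent order
of a problem is the greatest apparent order of the types of its unknowns.
\end{definition}

This number equals the order defined in \cite{Dowek91a} whenever the latter is
finite.

\section{Finite Structures as Solutions}

Consider the contexts
$$\Sigma=[\fa A:\Prop;\ \fa B:\Prop;\ \fa U:\Prop],$$
$$\Omega=[g:B\ra A;\ h:U\ra B;\ s_1:U\ra U;\ s_2:U\ra U;\ y:U;\ z:U].$$
A {\em word} is $y$, $z$, or a term $(s_j~w)$ where $w$ is a word.

\begin{definition}
Given finitely many relation symbols $\rho$, the {\em formulas} are
$$\varphi~::=~\rho(x_1,\dots,x_n)~|~\wrt_1~|~\wrt_2~|~\neg\varphi~|~
\varphi\wedge\varphi~|~\fa x\,\varphi.$$
A {\em structure} is a finite, possibly empty, ordered set
$\{i_1<\dots<i_q\}$ with an interpretation of the relation symbols. For an
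assignment $\nu$ and words $w,w'$, the word $V_\nu(\varphi)(w,w')$ is defined as
follows.
\begin{itemize}
\item For $\rho(x_1,\dots,x_n)$, it is $w$ if this formula holds and $w'$
otherwise.
\item For $\wrt_j$, it is $(s_j~w)$.
\item For $\neg\varphi$, it is $V_\nu(\varphi)(w',w)$.
\item For $\varphi\wedge\psi$, it is $V_\nu(\varphi)(V_\nu(\psi)(w,w'),w')$.
\item For $\fa x\,\varphi$, it is $w_q$, where $w_0=w$ and
$w_l=V_{\nu[x\la i_l]}(\varphi)(w_{l-1},w')$.
\end{itemize}
\end{definition}

If $\varphi$ contains no $\wrt_j$, then by induction $V_\nu(\varphi)(w,w')$ is
$w$ when $\varphi$ holds and $w'$ otherwise. We abbreviate
$\neg(\varphi\wedge\neg\psi)$ to $\varphi\Rightarrow\psi$. For such a $\varphi$,
the word $V_\nu(\varphi\Rightarrow\wrt_j)(w,w')$ is $(s_j~w)$ when $\varphi$
holds and $w$ otherwise.

We now write this evaluation as a pattern, using two layers of continuations.

\begin{definition}
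Let $E=(U\ra B)\ra B$ and $K=E\ra A$. For $u:U$, let $\langle u\rangle$ be the
term $[r:U\ra B](r~u)$, of type $E$. The context $\Gamma$ is $\Sigma$ followed
by
$$\ex X:\Prop;\qquad \ex Q:(X\ra E\ra K\ra A)\ra E\ra K\ra A$$
and, for each symbol $\rho$ of arity $n$, by
$$\ex R_\rho:\underbrace{X\ra\dots\ra X}_{n}\ra U\ra U\ra U.$$
To a formula $\varphi$ we associate a term $|\varphi|$ of type
$E\ra E\ra K\ra A$. It is typed in $\Gamma\Omega$ extended with the free
variables of $\varphi$, of type $X$.
\begin{align*}
|\rho(x_1,\dots,x_n)|&=[t][f][k]\,
  (k~[r](t~[u](f~[v](r~(R_\rho~x_1\dots x_n~u~v)))))\\
|\wrt_j|&=[t][f][k]\,(k~[r](t~[u](r~(s_j~u))))\\
|\neg\varphi|&=[t][f][k]\,(|\varphi|~f~t~k)\\
|\varphi\wedge\psi|&=[t][f][k]\,(|\psi|~t~f~[e](|\varphi|~e~f~k))\\
|\fa x\,\varphi|&=[t][f][k]\,(Q~([x][e][k'](|\varphi|~e~f~k'))~t~k)
\end{align*}
Here $t,f,e$ have type $E$, $k,k'$ have type $K$, $r$ has type $U\ra B$ and
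$u,v$ have type $U$. For a sentence $\varphi$ and a word $w$, let
$$a_\varphi=[\Omega](|\varphi|~\langle y\rangle~\langle z\rangle~[e](g~(e~h))),
\qquad b_w=[\Omega](g~(h~w)).$$
\end{definition}

The triple $\langle\Gamma,a_\varphi,b_w\rangle$ is a matching problem of $\lst$.

\begin{proposition}\label{complete}
If $V(\varphi)(y,z)=w$ in some structure, then
$\langle\Gamma,a_\varphi,b_w\rangle$ has a closed solution in $\lst$.
\end{proposition}

\begin{proof}
Let the domain be $\{1<\dots<m\}$. We use the customary representation of a
finite set by projections. Let $\sigma X=U\ra\dots\ra U\ra U$, with $m$
arguments, and let $\pi_i=[u_1]\dots[u_m]u_i$. Put
$$\sigma Q=[c][e_0][k]
(c~\pi_1~e_0~[e_1](c~\pi_2~e_1~\dots~[e_m](k~e_m)\dots)).$$
Put $\sigma R_\rho=[x_1]\dots[x_n][u][v]N_\varepsilon$, where $N_{i_1\dots i_n}$
is $u$ if $\rho(i_1,\dots,i_n)$ holds and $v$ otherwise, and for $l<n$
$$N_{i_1\dots i_l}=(x_{l+1}~N_{i_1\dots i_l1}~\dots~N_{i_1\dots i_lm}).$$
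Thus $(\sigma R_\rho~\pi_{i_1}\dots\pi_{i_n}~u~v)=N_{i_1\dots i_n}$. Let
$\psi^*$ be $\sigma|\psi|$ with $\pi_{\nu(x)}$ substituted for each free
variable $x$ of $\psi$. For all words $w_1,w_2$ and all $k:K$ we have
$$(\psi^*~\langle w_1\rangle~\langle w_2\rangle~k)
=(k~\langle V_\nu(\psi)(w_1,w_2)\rangle).$$
This follows by induction on $\psi$, since each clause for $|\psi|$ reduces to
the corresponding clause for $V$. Hence
$\sigma a_\varphi=[\Omega](g~(\langle w\rangle~h))=b_w$. \qed
\end{proof}

The converse makes no assumption on $\sigma X$ or on $\Theta$.

\begin{proposition}\label{sound}
If $\langle\Gamma,a_\varphi,b_w\rangle$ has a solution in some calculus of the
cube, then $V(\varphi)(y,z)=w$ in some structure.
\end{proposition}

\begin{proof}
Fix a solution $\Theta,\sigma$. A term is {\em stuck} if its normal form is
atomic and has a parameter as head. It remains stuck under substitution for
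variables that are not parameters. The variables of $\Omega$ are not parameters.

\medskip\noindent{\it The form of $\sigma Q$.}
Take new variables $c:\sigma X\ra E\ra K\ra A$, $k:K$ and $e_0,e_1,\dots:E$. Let
$N_1$ be the normal form of $(\sigma Q~c~e_0~k)$. Suppose that $N_i$ is a normal
term of type $A$, whose free variables are parameters or among
$c,k,e_0,\dots,e_{i-1}$. Its head is not an $e_j$, because $E$ has target $B$.
So $N_i$ is stuck, or is $(k~p_i)$, or is $(c~d_i~p_i~k_i)$. In the last case
let $N_{i+1}$ be the normal form of $(k_i~e_i)$. It has fewer occurrences of $c$
than $N_i$, so the process stops. For some $m\geq0$ we obtain
\begin{equation}\label{spine}
N_i=(c~d_i~p_i~[e_i]N_{i+1})\qquad(1\leq i\leq m),
\end{equation}
and $N_{m+1}$ is stuck or is $(k~p_{m+1})$. The terms $d_i:\sigma X$ and $p_i:E$
have their free variables among the parameters and $c,k,e_0,\dots,e_{i-1}$.

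Let $r:U\ra B$ be a new variable. The types of $c$ and $k$ have target $A$, so
the same argument at type $B$ gives
\begin{equation}\label{box}
(p_i~r)=(e_{j_1}~[u_1](e_{j_2}~[u_2]\dots(e_{j_n}~[u_n]P)\dots)),
\end{equation}
where $n\geq0$ and $j_1,\dots,j_n<i$. The term $P$ is stuck or is $(r~u)$, with
$u$ normal of type $U$. Such a $u$ is stuck or is one of $u_1,\dots,u_n$.

If $P$ is $(r~u_l)$, put $\pred(i)=j_l$. Otherwise put $\pred(i)=0$. If
$N_{m+1}$ is stuck, put $\pred(m+1)=0$. Thus $0\leq\pred(i)<i$ for
$1\leq i\leq m+1$.

\medskip\noindent{\it The structure.}
Its domain $D$ consists of the numbers $\pred(m+1)$, $\pred(\pred(m+1))$,
\dots\ obtained before reaching $0$, with their natural order.

We define the relations on the whole of $\{1,\dots,m\}$, and restrict them to
$D$ to get the structure. Given $i_1,\dots,i_n$, take copies $d'_1,\dots,d'_n$
of $d_{i_1},\dots,d_{i_n}$ in which the variables $c,k,e_j$ are renamed apart.
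Take new variables $u,v:U$ and consider
\begin{equation}\label{rel}
(\sigma R_\rho~d'_1~\dots~d'_n~u~v).
\end{equation}
This term has type $U$, while the types of the copies of $c,k,e_j$ have target
$A$ or $B$. Its normal form is therefore $u$, $v$, or stuck. We declare
$\rho(i_1,\dots,i_n)$ true in the first case and false in the other two.

From now on, assignments take their values in $\{1,\dots,m\}$, while the
quantifier in the definition of $V$ ranges over $D$. For a sentence, this gives
its value in the structure $D$.

\medskip\noindent{\it Approximations.}
Let $\Delta=\Sigma\Theta\Omega$. A {\em representative} of $i$ is a term
obtained from $d_i$ by substituting for $c,k,e_0,\dots,e_{i-1}$ terms that have
the same types in $\Delta$. In the next three clauses, all terms are typed in
$\Delta$ and $w_0$ is a word.
\begin{itemize}
\item A term $u:U$ {\em approximates} $w_0$ if it is equivalent to no word other
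than $w_0$.
\item A term $e:E$ approximates $w_0$ if, for every $r:U\ra B$, the term $(e~r)$
is stuck or equals $(r~u)$ for some $u$ that approximates $w_0$.
\item A term $M:K\ra A$ approximates $w_0$ if, for every $\kappa:K$, the term
$(M~\kappa)$ is stuck or equals $(\kappa~e)$ for some $e$ that approximates
$w_0$.
\end{itemize}
A stuck term of type $U$ approximates every word. If $u$ approximates $w_0$,
then $(s_j~u)$ approximates $(s_j~w_0)$. The term $\langle w_0\rangle$
approximates $w_0$.

We prove the following statement by induction on $\psi$.

\begin{quote}
$(*)$ Let $\psi^*$ be obtained from $\sigma|\psi|$ by substituting a
representative of $\nu(x)$ for each free variable $x$ of $\psi$. If $t:E$
approximates $w_0$ and $f:E$ approximates $w'$, then $(\psi^*~t~f)$ approximates
$V_\nu(\psi)(w_0,w')$.
\end{quote}

Suppose that $\psi$ is $\rho(x_1,\dots,x_n)$, and let $\bar d$ be the chosen
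representatives. Then $(\psi^*~t~f~\kappa)=(\kappa~e)$, with
$$(e~r)=(t~[u](f~[v](r~(\sigma R_\rho~\bar d~u~v)))).$$
By the hypotheses on $t$ and $f$, this term is stuck or equals
$(r~(\sigma R_\rho~\bar d~u~v))$, where $u$ approximates $w_0$ and $v$
approximates $w'$. The argument of $r$ is an instance of (\ref{rel}). It equals
$u$ if the relation holds. Otherwise it equals $v$ or is stuck. In each case it
approximates the required word.

If $\psi$ is $\wrt_j$, then $(\psi^*~t~f~\kappa)=(\kappa~e)$, where $(e~r)$ is
stuck or equals $(r~(s_j~u))$ with $u$ approximating $w_0$. This is what is
needed. If $\psi$ is a negation, we apply the induction hypothesis with $t$ and
$f$ exchanged.

Suppose that $\psi$ is $\psi_1\wedge\psi_2$. By the hypothesis for $\psi_2$, the
term $(\psi^*~t~f~\kappa)$ is stuck or equals $(\psi_1^*~e~f~\kappa)$, where $e$
approximates $V_\nu(\psi_2)(w_0,w')$. We conclude by the hypothesis for
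$\psi_1$.

Suppose finally that $\psi$ is $\fa x\,\psi_1$, and fix $\kappa:K$. For
$1\leq i\leq m$, put
$$w_i=V_{\nu[x\la i]}(\psi_1)(w_{\pred(i)},w').$$
By the definition of $D$, we have $V_\nu(\psi)(w_0,w')=w_{\pred(m+1)}$. Let
$\psi_1^\circ$ be $\sigma|\psi_1|$ with the chosen representatives substituted
for the free variables of $\psi$. An {\em $i$-substitution} maps $c$ to
$[x][e][k'](\psi_1^\circ~e~f~k')$, maps $k$ to $\kappa$, and maps each $e_j$
with $j<i$ to a term that approximates $w_j$. We have
$(\psi^*~t~f~\kappa)=\theta N_1$ for the $1$-substitution $\theta$ that maps
$e_0$ to $t$.

Let $\theta$ be an $i$-substitution, and suppose that $p_i$ is defined. Then
$\theta p_i$ approximates $w_{\pred(i)}$. To see this, apply it to any
$r:U\ra B$ and use, in (\ref{box}), the hypotheses on
$\theta e_{j_1},\dots,\theta e_{j_n}$ in turn. Either the term is stuck, or it
equals an instance of $P$ in which each $u_l$ is replaced by a term that
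approximates $w_{j_l}$. This instance is stuck, or is $r$ applied to a stuck
term, or is $r$ applied to the term that replaces some $u_l$ with
$j_l=\pred(i)$. Each case meets the definition.

Now let $i\leq m$. By (\ref{spine}),
$$\theta N_i=(\psi_1^\circ[x\la\theta d_i]~~\theta p_i~~f~~\theta([e_i]N_{i+1})),$$
and $\theta d_i$ is a representative of $i$. By the induction hypothesis, this
term is stuck or equals $\theta'N_{i+1}$ for an $(i+1)$-substitution $\theta'$.
Using this for $i=1,\dots,m$, we find that $(\psi^*~t~f~\kappa)$ is stuck or
equals $(\kappa~\theta p_{m+1})$ for an $(m+1)$-substitution $\theta$. Since
$\theta p_{m+1}$ approximates $w_{\pred(m+1)}$, statement $(*)$ is proved.

\medskip\noindent{\it The value of the sentence.}
The equation $\sigma a_\varphi=b_w$ gives, in $\Delta$,
$$(\sigma|\varphi|~\langle y\rangle~\langle z\rangle~[e](g~(e~h)))=(g~(h~w)).$$
The right side is not stuck. By $(*)$ it equals $(g~(e~h))$ for some $e$ that
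approximates $V(\varphi)(y,z)$. So $(e~h)=(h~w)$, which is not stuck either.
Hence $(h~w)=(h~u)$ for some $u$ that approximates $V(\varphi)(y,z)$. Since $u$
is equivalent to the word $w$, we get $w=V(\varphi)(y,z)$. \qed
\end{proof}

\section{Undecidability Proofs}

The next proposition is a classical form of Trakhtenbrot's theorem. We derive it
from Matiyasevich's theorem \cite{Matiyasevich}: from an index of a recursively
enumerable set $S$, one can compute a polynomial equation with parameter $n$
that is solvable in natural numbers exactly when $n\in S$.

\begin{proposition}\label{spectrum}
From an index of $S$, one can compute a sentence $\chi$ without $\wrt_j$, whose
symbols include a unary $I$ and a binary $\approx$, with the following
properties. In every model of $\chi$, the relation $\approx$ is a congruence. A
number $n$ is in $S$ if and only if $\chi$ has a finite model in which $\approx$
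is the identity and $I$ has $n$ elements.
\end{proposition}

\begin{proof}
Replace the polynomial equation by a system of equations of the forms $\xi=1$,
$\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$. One of its variables stands for $n$. Take
a unary symbol $P_\xi$ for each variable, the symbol for $n$ being $I$.

For $\xi=1$, state that $P_\xi$ has exactly one element. For $\xi+\xi'=\xi''$,
state that two new binary relations are injections of $P_\xi$ and $P_{\xi'}$
whose images partition $P_{\xi''}$. For $\xi\xi'=\xi''$, state that a new
ternary relation is a bijection from $P_\xi\times P_{\xi'}$ to $P_{\xi''}$.
Write equality as $\approx$ and add the congruence axioms. In the finite models
where $\approx$ is the identity, the cardinalities of the $P_\xi$ are exactly
the solutions of the system. \qed
\end{proof}

For a natural number $n$, let $b_n=[\Omega](g~(h~(s_1^n~(s_2^n~y))))$, where
$s_j^n$ denotes $n$ successive applications of $s_j$.

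\begin{theorem}\label{main}
From an index of a recursively enumerable set $S$, one can compute a context
$\Gamma$ and a pattern $a$ of $\lst$, with three base types and one unknown
type, such that for every $n$ and every calculus of the cube the following are
equivalent:
\begin{enumerate}
\item $n\in S$;
\item $\langle\Gamma,a,b_n\rangle$ has a closed solution in $\lst$;
\item $\langle\Gamma,a,b_n\rangle$ has a solution in the given calculus.
\end{enumerate}
In particular, matching with unknown types is undecidable in each of the eight
calculi, even for one fixed pattern.
\end{theorem}

\begin{proof}
Take $\chi$ from Proposition~\ref{spectrum} and let $a=a_\varphi$, where
$\varphi$ is
$$\chi\wedge\Big(\fa x\,(I(x)\Rightarrow\wrt_1)\ \wedge\
\fa x\,\fa x'\,((I(x)\wedge x\approx x')\Rightarrow\wrt_2)\Big).$$
In a structure where $\chi$ fails, $V(\varphi)(y,z)$ is $z$. In a structure
where $\chi$ holds, let $m_1,\dots,m_q$ be the sizes of the $\approx$-classes
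contained in $I$. Then
$$V(\varphi)(y,z)=(s_1^{n_1}~(s_2^{n_2}~y)),\qquad
n_1=\sum_l m_l,\quad n_2=\sum_l m_l^2.$$
If $n\in S$, there is a model with $q=n$ and all $m_l=1$, and
Proposition~\ref{complete} gives (2). Clearly (2) implies (3).

If (3) holds, Proposition~\ref{sound} gives a model of $\chi$ with $n_1=n_2=n$.
This forces all $m_l=1$ and $q=n$. In the quotient of this model by $\approx$,
the set $I$ has $n$ elements. So $n\in S$. \qed
\end{proof}

Since $\Theta$ is arbitrary, the theorem is not affected if further constants,
polymorphic or not, or type constructors are added to $\Sigma$. The next
statement shows that no single instance of the unknown type accounts for the
undecidability.

\begin{corollary}\label{bound}
Consider the problems of Theorem~\ref{main} in $\lst$. For each type $T$, only
finitely many of them have a solution with $\sigma X=T$. If $S$ is not
recursive, there is no computable function $F$ such that, for each $n\in S$, the
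$n$-th problem has a solution with $\sigma X$ of size at most $F(n)$.
\end{corollary}

\begin{proof}
Interpret every type variable by $\{0,1,2\}$ and every arrow by the full
function space. Let $\|T\|$ be the cardinality of the interpretation of $T$.
Take a solution with $\sigma X=T$, and the structure built from it in
Proposition~\ref{sound}.

In (\ref{rel}), interpret $u$ by $0$ and $v$ by $1$. Interpret every other free
term variable by the element that returns $2$ on all arguments. Stuck terms of
type $U$ then denote $2$. So $\rho(i_1,\dots,i_n)$ holds exactly when
(\ref{rel}) denotes $0$, and this depends only on the denotations of
$d_{i_1},\dots,d_{i_n}$. If $i,j\in D$ and $d_i,d_j$ have the same denotation,
then $i\approx i$ implies $i\approx j$.

The quotient model therefore has at most $\|T\|$ elements. In particular
$n\leq\|T\|$. A function $F$ would give a computable bound on the size of the
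models to be examined in Proposition~\ref{spectrum}, and $S$ would be recursive.
\qed
\end{proof}

We now lower the apparent order. The device is familiar from abstract data
types: a type is replaced by an unknown type together with an operation that
reads its elements.

\begin{proposition}\label{collapse}
From a context $\Gamma=\Sigma\Phi$ and a pattern $a$ of $\lst$, one can compute
$\Gamma'=\Sigma\Phi'$ and $a'$ in $\lst$, of apparent order at most three, with
the following property. For every $b$ and in every calculus of the cube,
$\langle\Gamma,a,b\rangle$ has a solution if and only if
$\langle\Gamma',a',b\rangle$ has one. The same holds for closed solutions.
\end{proposition}

\begin{proof}
Let $f:T_1\ra\dots\ra T_n\ra Z$ be an unknown of apparent order $q>3$. Write
$T_i=T_{i1}\ra\dots\ra T_{im_i}\ra Z_i$, where $Z$ and the $Z_i$ are variables.
Replace the declaration of $f$ by those of new unknowns
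$$Y_{ij}:\Prop,\qquad d_{ij}:Y_{ij}\ra T_{ij},\qquad
f':T'_1\ra\dots\ra T'_n\ra Z,$$
where $T'_i=Y_{i1}\ra\dots\ra Y_{im_i}\ra Z_i$. In the pattern, replace $f$ by
$t=[x_1]\dots[x_n](f'~t_1\dots t_n)$, where
$$t_i=[y_1]\dots[y_{m_i}](x_i~(d_{i1}~y_1)\dots(d_{im_i}~y_{m_i})).$$
A solution $\sigma'$ of the new problem gives one of the old problem by
$\sigma f=\sigma't$. Conversely, given $\sigma$, take $\sigma T_{ij}$ for
$Y_{ij}$, the identity for $d_{ij}$ and $\sigma f$ for $f'$. The instance of $t$
is then equivalent to $\sigma f$. Neither construction changes $\Theta$.

The unknown $f'$ has apparent order at most three, and the other new unknowns
have apparent order at most $q-2$. So the repetition of this step terminates.
\qed
\end{proof}

\begin{theorem}\label{three}
Theorem~\ref{main} holds for problems of apparent order three, with seven
unknown types instead of one.
\end{theorem}

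\begin{proof}
Apply Proposition~\ref{collapse}. Only $Q$ has apparent order greater than
three. Its replacement introduces five unknown types, standing for $X$, $E$,
$K$, $U\ra B$ and $E$. One new unknown, of type $Y\ra K$, has apparent order
four. Its replacement introduces one more unknown type and ends the process.
\qed
\end{proof}

These problems have infinite order in the sense of \cite{Dowek91a}, so there is
no conflict with \cite{Dowek94,Springintveld}. The next theorem is obtained by
adapting the reductions of \cite{Dowek93} and \cite{Dowek91a}.

\begin{theorem}\label{two}
In each calculus with polymorphic or dependent types, matching is undecidable at
apparent order two.
\end{theorem}

\begin{proof}
{\it Polymorphic calculi.} Let $\mathit{Nat}$ be the type of the polymorphic
Church numerals. By \cite{Dowek93}, the following question is undecidable in
these calculi: given $t$ typed in $[x:\mathit{Nat}]$ and a closed term $t'$ of
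the same type $T$, is there a term $u:\mathit{Nat}$, in some context, with
$t[x\la u]=t'$? Take the context
$$[\fa U:\Prop;\ \fa G:(X:\Prop)(Y:\Prop)(X\ra Y)\ra Y\ra U;$$
$$\ex X:\Prop;\ \ex Y:\Prop;\ \ex f:X\ra Y;\ \ex x:X]$$
and the terms $a=(G~X~Y~f~(f~x))$ and
$b=(G~\mathit{Nat}~T~([x:\mathit{Nat}]t)~t')$. The first three arguments
determine $\sigma X$, $\sigma Y$ and $\sigma f$. The fourth then says that
$t[x\la\sigma x]=t'$.

\medskip\noindent{\it Calculi with dependent types that are not polymorphic.}
Consider Goldfarb's unification problems $u_1=u_2$ \cite{Goldfarb}. They have
one base type $U$, followed by constants and then unknowns of order at most two,
and $u_1,u_2$ have type $U$. Their solvability is undecidable in every calculus
of the cube \cite[Section~3]{Dowek91a}. Add the universal variables
$$z:U,\quad P:U\ra\Prop,\quad
G:(U\ra U)\ra(U\ra U)\ra((P~z)\ra(P~z))\ra U$$
and the following unknowns, all of apparent order at most two:
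$$X:\Prop,\qquad \ap:X\ra U\ra U,\qquad i:X,\qquad j:X,$$
$$f:(h:X)(P~(\ap~h~u_1))\ra(P~(\ap~h~u_2)),$$
$$p:(P~z)\ra(P~(\ap~j~u_1)),\qquad q:(P~(\ap~j~u_2))\ra(P~z).$$
Put
$$a=(G~(\ap~i)~(\ap~j)~[c](q~(f~j~(p~c)))),\qquad
b=(G~([x]x)~([x]z)~([c]c)).$$

A unifier of $u_1$ and $u_2$ extends to a solution. Take $U\ra U$ for $X$,
$[x]z$ for $j$, identities for $\ap$, $i$, $p$ and $q$, and $[h][x']x'$ for $f$.

Conversely, let $\sigma$ be a solution. Then $(\sigma\ap~\sigma i~x)=x$ and
$(\sigma\ap~\sigma j~x)=z$. The normal form of $\sigma X$ is
$(y_1:T_1)\dots(y_n:T_n)T_0$, with $T_0$ atomic. As the calculus is not
polymorphic, the $y_l$ are term variables. So the head $H$ of $T_0$ is a
parameter. Let $h:\sigma X$ be a new variable. If an atomic term with head $h$
has an atomic type, the head of this type is $H$.

Consider the normal form of $(\sigma\ap~h~x)$. By the first equation above, its
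head is not a parameter. By the second, its head is not $x$. So its head is $h$,
and $H=U$.

Next, for a new variable $c:(P~z)$, we have
$$(\sigma q~(\sigma f~\sigma j~(\sigma p~c)))=c.$$
So for a new variable $c':(P~z)$, the normal form of $(\sigma q~c')$ does not
have a parameter as head. It is thus $c'$, and
$(\sigma f~\sigma j~(\sigma p~c))=c$.

Finally, let $x':(P~(\sigma\ap~h~\sigma u_1))$ be a new variable, and let $v$ be
the normal form of $(\sigma f~h~x')$. Its head is not a parameter, because an
instance of $v$ equals $c$. Its head is not $h$, because its type has head $P$
and $P\neq H$. Hence $v$ is $x'$. Uniqueness of types gives
$(\sigma\ap~h~\sigma u_1)=(\sigma\ap~h~\sigma u_2)$. Substituting $\sigma i$ for
$h$ yields $\sigma u_1=\sigma u_2$. This solves the unification problem, with
$z$, $P$ and $G$ counted among the variables of $\Theta$. \qed
\end{proof}

\section{A Decidability Proof}

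We show that apparent order three is optimal in $\lst$. A term is
{\em long normal} if it is $\beta$-normal and $\eta$-long, unknown types being
treated as atoms.

Fix a problem $\langle\Sigma\Phi,a,b\rangle$ of $\lst$, of apparent order at
most two, with $a$ and $b$ long normal. If $a$ and $b$ are types or sorts, this
is a first order matching problem, and we leave this case aside. Then there is
at least one base type. The type of $a$ and the types in $\Sigma$ contain no
unknown, and the arguments of unknowns have atomic types. It follows, from the
root of $a$ downwards, that no bound variable of $a$ has an unknown in its type.
Hence each subterm of $a$ whose type is an unknown type has an unknown as head.

\begin{definition}
Consider a subterm of $a$ that has a base type and whose head is an unknown.
Replace each of its maximal proper subterms $a_p$ of base type by a variable
$z_p$, named after its position $p$. The result is a first order term $C$,
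called a {\em block} of $a$. The subterm is $C[z_p\la a_p]_p$.

A {\em table} $M$ consists of a set $\CC$ of blocks of $a$ and, for each
$C\in\CC$, a long normal term $M_C$ of the same type as $C$. This term is typed
in $\Sigma$ extended with the variables of $C$.

The term $a^M$ is computed from the root of $a$ downwards. Abstractions, and
heads that are not unknowns, are kept. A subterm $C[z_p\la a_p]_p$ is replaced
by $M_C[z_p\la a_p^M]_p$, where $a_p^M$ is computed only if $z_p$ occurs in
$M_C$. The result is undefined if a block outside $\CC$ is met.
\end{definition}

Since the $z_p$ have base types, $a^M$ is long normal. If it is defined and
$\sigma C=M_C$ for all $C\in\CC$, then $\sigma a=a^M$.

It remains to determine which tables come from substitutions. A value of type
$\sigma X$ can be inspected only at a point where the term being produced has
the target of $\sigma X$ as its type. This turns out to be the only constraint.

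\begin{definition}
Let $\tau$ map the unknown types to base types. For a block $C$ and a sequence
$w$ of base types, we define the {\em view} $C|w$.

The view $C|\varepsilon$ is the root symbol of $C$ applied to the variables
$z_1,\dots,z_n$. The view $C|wZ$ is obtained from $C|w$ by repeating the
following step as long as possible. Choose a variable $z_p$ that has an unknown
type $X$ with $\tau(X)=Z$, and replace it by the symbol of $C$ at position $p$,
applied to variables $z_{p1},z_{p2},\dots$. The result does not depend on the
choices. The variables of a view that have an unknown type form its
{\em frontier}.
\end{definition}

We address the subterms of a long normal term of base type by {\em nodes}. The
term itself is at the node $\varepsilon$. If
$(x~[\bar x_1]t_1\dots[\bar x_n]t_n)$ is at the node $\pi$, with the $t_l$ of
atomic type, then $t_l$ is at the node $\pi l$. Bound variables are named after
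the place of their binder, so that heads in different terms can be compared. The
{\em trace} of $\pi$ is the sequence of the types of the nodes from
$\varepsilon$ to $\pi$, both included.

\begin{definition}
A table is {\em coherent} for $\tau$ if the following hold for each $C\in\CC$
and each node $\pi$ of $M_C$, with trace $w$.
\begin{itemize}
\item[(i)] If the head of $M_C$ at $\pi$ is a variable $z_p$, then $z_p$ occurs
in $C|w$.
\item[(ii)] If $C'\in\CC$, if $\pi$ is a node of $M_{C'}$ with trace $w$, and if
$C'|w=C|w$, then $M_C$ and $M_{C'}$ have the same head at $\pi$.
\end{itemize}
\end{definition}

\begin{proposition}\label{necessary}
If the problem has a solution, there are a map $\tau$ and a table $M$ coherent
for $\tau$, such that $a^M=b$ and no $M_C$ has more nodes than $b$.
\end{proposition}

\begin{proof}
Let $\sigma$ be a solution. Let $\tau(X)$ be the target of $\sigma X$ if this
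target is a base type, and any base type otherwise. For each block $C$, let
$M_C$ be the long normal form of $\sigma C$. The computation of $a^M$ with these
terms yields the long normal form of $\sigma a$, which is $b$. Let $\CC$ be the
set of blocks met in this computation.

For $C\in\CC$, a subterm of $b$ is obtained from $M_C$ by substitution for
variables of base type. So $M_C$ contains no variable of $\Theta$ and has no
more nodes than $b$.

Let $M_{C,w}$ be the long normal form of $\sigma(C|w)$, where a frontier
variable of type $X$ is given the type $\sigma X$. The terms $M_{C,wZ}$ and
$M_C$ are obtained from $M_{C,w}$ by substituting for frontier variables and
normalizing. This operation preserves the heads along a branch as long as none
of them is a frontier variable.

Let $\pi$ be a node of $M_C$ with trace $w$. We claim that $\pi$ is a node of
$M_{C,w}$, and that the heads of $M_{C,w}$ from $\varepsilon$ to $\pi$ are not
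frontier variables, and hence are those of $M_C$. We argue by induction on
$\pi$. Write $w=w'Z$. If $\pi$ has a parent, the induction hypothesis shows that
$M_{C,w'}$, $M_{C,w}$ and $M_C$ have the same heads strictly above $\pi$. In
all cases, then, $\pi$ is a node of $M_{C,w}$ of type $Z$. A frontier variable
of $C|w$ has a type $X$ with $\tau(X)\neq Z$, so the target of $\sigma X$ is not
$Z$. This variable cannot be the head at $\pi$, which proves the claim.

Since $M_{C,w}$ depends only on the view $C|w$, both (i) and (ii) follow. \qed
\end{proof}

\begin{proposition}\label{sufficient}
If $M$ is coherent for $\tau$, there is a well-typed substitution $\sigma$ such
that $\sigma C=M_C$ for all $C\in\CC$.
\end{proposition}

\begin{proof}
Let $\Theta$ declare a variable $\bot_Z:Z$ for each base type $Z$. Let $N$ bound
the lengths of the positions in the blocks. We represent the subterms of blocks
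by Scott's encoding of trees, cut at a finite depth.

\medskip\noindent{\it The unknown types.}
For a base type $Z$, put $T^d_Z=Z$. For an unknown type $X$, let $f_1,\dots,f_q$
be the unknowns whose type has target $X$. Put
$$T^0_X=\tau(X),\qquad T^{d+1}_X=H_1\ra\dots\ra H_q\ra\tau(X),$$
where $H_l=T^d_{Y_1}\ra\dots\ra T^d_{Y_n}\ra\tau(X)$ if
$f_l:Y_1\ra\dots\ra Y_n\ra X$.

For a proper subterm $t:Y$ of a block, define $\code^d(t):T^d_Y$ as follows. If
$Y$ is a base type, then $t$ is a variable and $\code^d(t)=t$. Otherwise
$\code^0(t)=\bot_{\tau(Y)}$ and
$$\code^{d+1}(f_l~t_1\dots t_n)=[k_1]\dots[k_q]
(k_l~\code^d(t_1)\dots\code^d(t_n)).$$
Define $\down^d:T^{d+1}_Y\ra T^d_Y$ to be the identity if $Y$ is a base type.
Otherwise let $\down^0=[x]\bot_{\tau(Y)}$ and
$\down^{d+1}=[x][k_1]\dots[k_q](x~v_1\dots v_q)$, where
$$v_l=[x_1]\dots[x_n](k_l~(\down^d~x_1)\dots(\down^d~x_n)).$$
By induction on $d$, we have $(\down^d~\code^{d+1}(t))=\code^d(t)$. Put
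$\sigma X=T^{N+1}_X$ and
$$\sigma f_l=[x_1]\dots[x_n][k_1]\dots[k_q]
(k_l~(\down^N~x_1)\dots(\down^N~x_n)).$$
Then $\sigma t=\code^{N+1}(t)$ for every proper subterm $t$ of a block.

\medskip\noindent{\it The root symbols.}
Let $f$ be an unknown whose type has a base type as target. We build terms
$t(\DD,\pi,W)$ for the triples of the following kind.
\begin{itemize}
\item $\DD\subseteq\CC$ is a nonempty set of blocks with root $f$.
\item $\pi$ is a node of all the $M_C$ with $C\in\DD$, and these terms have the
same heads strictly above $\pi$. So $\pi$ has the same trace $wZ$ in all of
them.
\item For all $C\in\DD$, the term $W$ is a stage in the computation of $C|wZ$
from $C|w$.
\end{itemize}
The term $t(\DD,\pi,W)$ has type $Z$. It may contain parameters, variables bound
above $\pi$, and variables of $W$. A variable $z_p:Y$ of $W$ is given the type
$T_Y^{d(p)}$, where $d(p)=N+2-|p|>0$. We maintain the following property. For
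each $C\in\DD$, replace every $z_p$ by $\code^{d(p)}$ of the subterm of $C$ at
$p$. The result is equivalent to the subterm of $M_C$ at $\pi$.

Suppose first that $W$ has a frontier variable $z_p:X$ with $\tau(X)=Z$. Let
$\DD_l$ be the set of blocks of $\DD$ whose symbol at $p$ is $f_l$, and let
$W_l=W[z_p\la(f_l~z_{p1}\dots z_{pn})]$. Put
$$t(\DD,\pi,W)=(z_p~v_1\dots v_q),\qquad
v_l=[z_{p1}]\dots[z_{pn}]\,t(\DD_l,\pi,W_l),$$
with $\bot_Z$ in place of $t(\DD_l,\pi,W_l)$ when $\DD_l$ is empty. For
$C\in\DD_l$, the code that replaces $z_p$ selects $v_l$ and applies it to the
codes of the immediate subterms. So the property is preserved.

If there is no such variable, then $W=C|wZ$ for all $C\in\DD$. By (ii), the
terms $M_C$ have a common head $x$ at $\pi$. By (i), this head is one of the
permitted variables. Put
$$t(\DD,\pi,W)=(x~[\bar x_1]t(\DD,\pi1,W)~\dots~[\bar x_n]t(\DD,\pi n,W)),$$
with the binders found at $\pi$ in the $M_C$. The property is again preserved.

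Each recursive call enlarges $W$ within a block or extends $\pi$ within some
$M_C$, so the construction terminates. Let $\DD$ be the set of all blocks of
$\CC$ with root $f$, and put
$$\sigma f=[z_1]\dots[z_n]\,t(\DD,\varepsilon,(f~z_1\dots z_n)).$$
If $\DD$ is empty, take the appropriate $\bot_Z$ as the body. Since $d(p)=N+1$
when $|p|=1$, the property at $\varepsilon$ says that $\sigma C=M_C$ for
$C\in\DD$. \qed
\end{proof}

\begin{theorem}\label{np}
In $\lst$, matching with unknown types is decidable at apparent order two, the
universal variables being declared before the unknowns. It is NP-complete when
the two terms are given in long normal form.
\end{theorem}

\begin{proof}
By Propositions~\ref{necessary} and~\ref{sufficient}, the problem has a solution
if and only if there are a map $\tau$ and a coherent table $M$, with $a^M=b$,
whose terms have no more nodes than $b$. The number of blocks is at most the
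size of $a$. So $\tau$ and $M$ have polynomial size, and coherence can be
checked in polynomial time.

To check that $a^M=b$, we compare the two terms while computing $a^M$, and stop
at the first difference. Each step either accounts for a node of $b$, or moves
to a proper subterm of the current subterm of $a$. This takes polynomial time.

The problem is NP-hard already without unknown types \cite{Baxter}. \qed
\end{proof}

\section*{Conclusion}

Once unknown types are admitted, no calculus of the cube has a decidable
matching problem. For the problems considered here, undecidability holds at
apparent order two in $\lambda P$, $\lambda P\underline{\omega}$, $\lambda2$,
$\lambda P2$, $\lambda\omega$ and $\lambda P\omega$. It begins exactly at
apparent order three in $\lst$, and at apparent order at most three in $\lwo$.

We have not settled apparent order two in $\lwo$, where an equation
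$(P~X)=(P~T)$ can impose on $X$ a type of high order. Nor have we settled
matching with unknown types over a single base type, since the proof of
Proposition~\ref{sound} uses that $A$, $B$ and $U$ are distinct. Our
undecidability results say nothing about problems of finite order in the sense
of \cite{Dowek91a}.

\end{document}
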